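\documentclass{amsart}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}
\title[Counting minima in variational data assimilation]{Counting minima in variational data assimilation with a single observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how complicated the 4D-Var cost functional can be when the data consist of one real number. The answer is given in terms of the innovation $d$, the distance between the observation and its forecast. For asymptotically linear reaction-diffusion equations we prove the following: 1) unless the equation is linear, the largest possible Morse index has exact order $d^{1/4}$; 2) if the reaction term is neither convex nor concave, the largest possible number of well-separated local minima is $\exp(d^{1/4+o(1)})$; 3) unless the equation is linear, there can be arbitrarily many global minima. We also prove the last statement for Burgers' equation. The sensor, the observation time and the covariances are fixed throughout.
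\end{abstract}

\maketitle

\section{Introduction}
Variational data assimilation recovers the initial state of an evolution equation by balancing a prior guess against later measurements. The smallest problem of this kind has just one measurement. Let $y(t)$ be the solution with initial value $u$ in a Hilbert space $V$, and suppose a sensor returns a noisy value $z\in\mathbb R$ of the linear functional
\begin{align*}
	G(u) := \left< h, y(T) \right>.
\end{align*}
The 4D-Var estimate of $u$ is found by minimizing
\begin{align}
	J(u) := \frac12 \left( G(u) - z \right)^2 + \frac{1}{2\sigma^2} \|u-u_0\|_V^2,
	\label{eqn:cost}
\end{align}
where the variance of the noise has been absorbed into $h$ and $z$. In Bayesian terms $u_0$ is the mean of a Gaussian prior, and the global minimizers of $J$ are the MAP estimators (see \cite{DLSV13}).

Most rigorous work on such functionals concerns uniqueness. For Burgers' equation with continuous-in-time data, it was proved for short windows in \cite{W93} and studied for long windows in \cite{C12}. The computations of \cite{AAR10} found a single minimum whenever the prior term was present. For quasilinear parabolic equations with discrete data, Cox \cite{C13} proved uniqueness when either the observation times or the prior covariance are small.

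Less is known in the other direction. In chaotic models secondary minima accumulate as the window grows and observations are added \cite{FBG18,PVT96}. In optimal control, Pighin \cite{P20} constructed targets for which a semilinear elliptic problem has two global minimizers. Christof and Hafemeyer \cite{CH20} showed that every non-affine, weakly continuous forward map gives at least two global minimizers for some target and some reference control. Their theorem applies to (\ref{eqn:cost}), but does not produce a third minimizer.

Our starting point is the last theorem of \cite{C13}. It shows, for certain reaction-diffusion equations, that observing the first Fourier coefficient can give $J$ a critical point of arbitrarily large Morse index. This happens even if the coefficient is observed only once, so a single number can destroy convexity in any number of directions. However, a saddle of large index does not force a large number of minima, and it is the minima that trap a descent algorithm.

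The aim of this paper is to find out how many minima one observation can create. We show that neither chaos nor a long window is needed to make this number very large, and we determine its growth exponent, along with that of the Morse index.

\subsection{Some notation and conventions}
We write $\|\cdot\|$ and $\left<\cdot,\cdot\right>$ for the norm and inner product of $L^2(0,1)$. We take $V=H^1_0(0,1)$ with $\|u\|_V=\|u_x\|$, so that $\|u\|_\infty\le\|u\|_V$. The dual norm is $\|\cdot\|_{-1}$, and $\nabla$ denotes the $V$-gradient. The Dirichlet heat semigroup is $S_t$, and $Q=(0,1)\times(0,T)$. The letters $c$ and $C$ stand for positive constants that depend only on the equation, $h$, $T$ and $\sigma$, and may change from line to line.

\section{Statement of results}
We fix $T>0$, $\sigma>0$ and a nonzero $h\in L^2(0,1)$. Except in Theorem \ref{thm:burgers}, the model is
\begin{align}
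	y_t = y_{xx} + r(y)
	\label{eqn:evol}
\end{align}
on $[0,1]$, with $y=0$ at both endpoints. We assume that $r$ is of class $C^2$ and that
\begin{align}
	|r''(y)| \le C(1+|y|)^{-1-\gamma}
	\label{growth}
\end{align}
for some $\gamma>0$. Examples are $\tanh y$, $y^2/(1+y^2)$ and $\sqrt{1+y^2}$, to which any linear term may be added. The condition places no restriction on the shape of $r$ over a bounded range.

The \emph{innovation} of a pair $(u_0,z)$ is $|z-G(u_0)|$. If it is at most $d$, then $J(u_0)\le d^2/2$. Hence the set
\begin{align*}
	\Sigma_d := \{u\in V : J(u)\le d^2/2\}
\end{align*}
contains all global minimizers, and every point that a descent method can reach from $u_0$. To avoid counting insignificant ripples, we call a set of local minimizers \emph{separated} if every continuous path joining two of them, $u\neq u'$, contains a point where $J\ge\max\{J(u),J(u')\}+1$. Taking suprema over all $(u_0,z)\in V\times\mathbb R$ with innovation at most $d$, we define
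\begin{align*}
	\mathcal I(d) &:= \text{the largest Morse index of a critical point in $\Sigma_d$},\\
	\mathcal L(d) &:= \text{the largest size of a separated set of local minimizers in $\Sigma_d$},\\
	\mathcal M(d) &:= \text{the largest number of global minimizers}.
\end{align*}
If $r$ is affine, then $J$ is strictly convex, so $\mathcal I=0$ and $\mathcal L=\mathcal M=1$.

Our first result says that the large indices found in \cite{C13} occur for every other $r$ satisfying (\ref{growth}), and for every sensor. It also gives their exact order.

\begin{theorem} If $r$ is not affine, then
\begin{align*}
	c\,d^{1/4}\le \mathcal I(d)\le C d^{1/4}
\end{align*}
for all sufficiently large $d$.
\label{thm:index}
\end{theorem}

The main result is that the number of local minima is, up to logarithms, exponential in this quantity.

\begin{theorem} If $r''$ takes both signs, then
\begin{align*}
	c\,\frac{d^{1/4}}{(\log d)^3}\le \log \mathcal L(d)\le C d^{1/4}\log d
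\end{align*}
for all sufficiently large $d$. The minimizers giving the lower bound are nondegenerate, and the barriers between them have height at least $c\,d^{1/4}(\log d)^{-2}$. The upper bound holds with no assumption on the sign of $r''$.
\label{thm:local}
\end{theorem}

We next turn to global minimizers. For these any nonlinearity is enough.

\begin{theorem} If $r$ is not affine, then
\begin{align*}
	\mathcal M(d)\ge c\,\frac{d^{1/7}}{(\log d)^3}
\end{align*}
for all sufficiently large $d$.
\label{thm:global}
\end{theorem}

Thus either the MAP estimator is always unique, or there is no bound on the number of MAP estimators. The second alternative also holds for the model studied in \cite{AAR10,C12,W93}.

\begin{theorem} Replace (\ref{eqn:evol}) by Burgers' equation $y_t+yy_x=y_{xx}$, with the same boundary conditions, and suppose $h\ge0$. Then for every positive integer $k$ there is a number $z_k$ such that, whenever $|z|\ge z_k$, some prior mean $u_0\in C_c^\infty(0,1)$ gives $J$ at least $k$ global minimizers.
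\label{thm:burgers}
\end{theorem}

The idea behind Theorems \ref{thm:local} and \ref{thm:global} is to use initial states that are very large except on an array of narrow pockets. By (\ref{growth}) the nonlinearity acts only inside the pockets, and only until diffusion fills them. Each pocket therefore contributes a nonlinear function of one point value of $u$ to $G$, and the prior term couples neighboring pockets. The cost functional becomes the energy of a chain of particles in prescribed potentials. It is well known that such chains can have exponentially many stable states, as in the anti-integrable limit of \cite{AA90}. What is new here is that the whole chain can be produced by one observation.

These are worst-case results. The prior means used in Theorems \ref{thm:local} and \ref{thm:global} have amplitude $\exp(O(\log^2 d))$, and we make no claim about typical priors. We do not know the growth rate of $\mathcal L$ when $r$ is convex or concave, and we do not claim that the exponent $1/7$ is optimal.

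\section{The variational framework}
Let $y$ solve (\ref{eqn:evol}) with $y(0)=u$. The linearized state $\eta_v$ and the adjoint state $p$ are defined by
\begin{align*}
	\eta_t &= \eta_{xx}+r'(y)\eta, & \eta(0)&=v,\\
	-p_t &= p_{xx}+r'(y)p, & p(T)&=h,
\end{align*}
with Dirichlet conditions. The implicit function theorem, applied to Duhamel's formula in $C(\overline Q)$, shows that $G$ is of class $C^2$ on $V$. The computation in Section 3 of \cite{C13} gives
\begin{align}
	DG(u)v=\left<p(0),v\right>,\qquad
	D^2G(u)(v,v')=\iint_Q p\,r''(y)\,\eta_v\eta_{v'}\,dx\,dt.
	\label{eqn:var}
\end{align}

By (\ref{growth}), $K:=\sup|r'|$ is finite, and $r''$ is bounded and uniformly continuous. If $f$ solves the Dirichlet problem $f_t=f_{xx}+q(x,t)f$ with $|q|\le K$ and $f(0)\ge0$, the maximum principle gives
\begin{align}
	e^{-Kt}S_tf(0)\le f(t)\le e^{Kt}S_tf(0).
	\label{eqn:comp}
\end{align}
From this, Duhamel's formula and the bound $\|S_tf\|_\infty\le Ct^{-1/4}\|f\|$, we obtain
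\begin{align}
\begin{gathered}
	\|\eta_v(t)-S_tv\|_\infty\le Ct\|v\|_\infty,\qquad
	\|y(t)-S_tu\|_\infty\le Ct(1+\|u\|_\infty),\\
	\|p(t)\|_\infty\le C(T-t)^{-1/4},
\end{gathered}
	\label{eqn:basic}
\end{align}
with constants independent of $u$. In particular $G$ is globally Lipschitz for the $L^2$ norm. Since $V$ embeds compactly in $L^2$, it follows that $J$ attains its minimum on every nonempty closed convex subset of $V$.

The next estimate is the source of the exponent $1/4$. It shows that $D^2G$ is weaker than the prior term by four derivatives.

\begin{prop} For all $u,v,v'\in V$ we have $|D^2G(u)(v,v')|\le C\|v\|_{-1}\|v'\|_{-1}$.
\label{prop:hess}
\end{prop}

\begin{proof} Expanding in a sine series gives
\begin{align}
	\int_0^\infty\|S_tv\|^2dt=\frac12\|v\|_{-1}^2,\qquad \|S_tv\|^2\le t^{-1}\|v\|_{-1}^2.
	\label{eqn:heat}
\end{align}
The difference $\eta_v-S_tv$ solves the linearized equation with source $r'(y)S_tv$ and zero initial value. Its $L^2$ norm at any time is thus at most $C\int_0^T\|S_tv\|dt\le C\|v\|_{-1}$. Therefore
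\begin{align*}
	\int_0^T(T-t)^{-1/4}\|\eta_v(t)\|^2dt\le C\|v\|_{-1}^2,
\end{align*}
and the result follows from (\ref{eqn:var}), (\ref{eqn:basic}) and the Cauchy--Schwarz inequality.
\end{proof}

For the lower bounds we borrow a device from Section 7 of \cite{C13}: the observation is used to amplify the nonlinear part of $G$, and the prior mean to cancel the linear part. Given $b\in V$, let
\begin{align*}
	\Gamma(v):=G(b+v)-G(b),\qquad N(v):=\Gamma(v)-DG(b)v.
\end{align*}

\begin{prop} Let $b,g\in V$ and $\lambda>0$, and set
\begin{align*}
	z=G(b)-\sigma^{-2}\lambda,\qquad u_0=b+g+\lambda\nabla G(b).
\end{align*}
Then $\sigma^2\left[J(b+v)-J(b)\right]$ equals
\begin{align}
	E(v):=\frac12\|v\|_V^2-\left<g,v\right>_V+\lambda N(v)+\frac{\sigma^2}{2}\Gamma(v)^2.
	\label{eqn:E}
\end{align}
Moreover, there is a constant $C_0$ with the following property. If $d=C_0\lambda$ and $\|g\|_V\le\lambda$, then the innovation is at most $d$, and $b+v\in\Sigma_d$ whenever $\|v\|_V\le\lambda$.
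\label{prop:E}
\end{prop}

\begin{proof} The first claim follows by expanding the two squares in (\ref{eqn:cost}). The second holds because $\nabla G$ is uniformly bounded.
\end{proof}

It thus suffices to prove the lower bounds for $E$, with $\lambda$ in place of $d$. We record that
\begin{align}
	D^2E(v)(\phi,\phi)=\|\phi\|_V^2+\left(\lambda+\sigma^2\Gamma(v)\right)D^2G(b+v)(\phi,\phi)+\sigma^2\left(DG(b+v)\phi\right)^2.
	\label{eqn:2var}
\end{align}

\section{Analytic preliminaries}
In this section we construct the pockets and compute their effect on $G$. Let $a=\lim_{y\to+\infty}r'(y)$, so that
\begin{align}
	|r'(y)-a|+|r''(y)|\le Cy^{-\gamma}\qquad\text{for }y\ge1.
	\label{eqn:tail}
\end{align}
Let $P(t)=e^{a(T-t)}S_{T-t}h$ be the adjoint state of the limiting linear equation. Since $S_T$ is injective, we can fix $x_*\in(0,1)$ with
\begin{align*}
	p_*:=P(x_*,0)\neq0.
\end{align*}
Replacing $(h,z)$ by $(-h,-z)$ does not change $J$, so we are free to choose the sign of $p_*$.

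Let $\lambda$ be large and put $\ell=\log\lambda$. An \emph{array of pockets} is a nonempty finite collection of centers $x_j\in[x_*,x_*+2/\ell]$ and half-widths $w_j\in[\lambda^{-1},\ell^{-2}]$ such that the intervals
\begin{align*}
	I_j:=[x_j-\ell w_j,\,x_j+\ell w_j]
\end{align*}
are disjoint. Let $\zeta(x)$ equal $0$ if $|x-x_j|\le w_j$ for some $j$, equal $1$ if $|x-x_j|\ge(1+1/\ell)w_j$ for all $j$, and be linear in between. We define
\begin{align*}
	\chi(x):=e^{\ell^2}\zeta(x)\sin(\pi x).
\end{align*}
Above each pocket we place a box, and a cusped region inside the box:
\begin{align*}
	B_j&:=\{(x,t): |x-x_j|\le2w_j,\ 0<t\le w_j^2\},\\
	\Omega_j&:=\{(x,t): 0<2\ell\sqrt t<w_j-|x-x_j|\}.
\end{align*}
Their areas are $|B_j|=4w_j^3$ and $|\Omega_j|=w_j^3/(6\ell^2)$.

We consider initial values of the form
\begin{align}
	u=\chi+\tilde u,\qquad \tilde u\in V,\quad \|\tilde u\|_\infty\le\lambda^2.
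	\label{eqn:class}
\end{align}
As before $y$ and $p$ correspond to $u$, while $\tilde y$ denotes the solution of (\ref{eqn:evol}) starting from $\tilde u$. All asymptotic statements refer to $\lambda\to\infty$, and are uniform in the array, in $j$ and in $\tilde u$. The first lemma says that the nonlinearity is only felt on the regions $\Omega_j$.

\begin{lemma} For $u$ as in (\ref{eqn:class}), the following hold:
\begin{enumerate}
	\item[(i)] $\displaystyle\iint_{Q\setminus\bigcup B_j}|p|\left(|r'(y)-a|+|r''(y)|\right)=O(\lambda^{-n})$ for every $n$;
	\item[(ii)] $\|p-P\|_{L^\infty(Q)}=o(1)$ and $\|p(0)-P(0)\|_{L^1}\le C\sum_jw_j^3$;
	\item[(iii)] $\displaystyle\iint_{B_j}\left|p\,r''(y)-p_*r''(\tilde y)\mathbf 1_{\Omega_j}\right|=o(|\Omega_j|)$.
\end{enumerate}
\label{lem:off}
\end{lemma}

\begin{proof} Let $Z(t)=S_t\chi$. By (\ref{eqn:comp}) and (\ref{eqn:basic}),
\begin{align*}
	cZ\le y-\tilde y\le CZ,\qquad |\tilde y|\le C\lambda^2,
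\end{align*}
so we need to estimate $Z$.

Fix a compact interval $U\subset(0,1)$ with $x_*$ in its interior. For large $\lambda$, the function $\zeta\sin(\pi x)$ dominates a fixed nonnegative $\chi_0\in V$ that equals $\sin(\pi x)$ outside $U$. Now $S_t\chi_0$ is continuous and positive on $\partial U\times[0,T]$. Comparing it with a small multiple of $e^{-\pi^2t}\sin(\pi x)$ on each component of $[0,1]\setminus U$ gives
\begin{align}
	Z(x,t)\ge c\,e^{\ell^2}\sin(\pi x),\qquad x\notin U.
	\label{eqn:Zout}
\end{align}
For $x\in U$, let $\rho(x)$ be the distance from $x$ to $\{\zeta=1\}$. The components of this set have length at least $2/\lambda$. It therefore contains an interval of length $\min\{\sqrt t,1/\lambda\}$ that lies within distance $\rho(x)+\min\{\sqrt t,1/\lambda\}$ of $x$. The Dirichlet heat kernel is at least $ct^{-1/2}e^{-|x-x'|^2/4t}$ for $t\le T$ and $x,x'$ in a fixed compact subset of $(0,1)$, so
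\begin{align}
	Z(x,t)\ge\frac{c}{\lambda}\exp\left\{\ell^2-\left(\frac{\rho(x)}{2\sqrt t}+\frac12\right)^2\right\},\qquad x\in U.
	\label{eqn:Zin}
\end{align}

Outside the boxes we have $\rho(x)\le2\sqrt t$. Thus (\ref{eqn:Zout}) and (\ref{eqn:Zin}) give $y\ge e^{\ell^2/2}$ on $Q\setminus\bigcup B_j$, except within distance $Ce^{-\ell^2/2}$ of $x=0$ and $x=1$. Together with (\ref{eqn:basic}) and (\ref{eqn:tail}), this proves (i).

The boxes have total area $o(1)$, so the same argument shows that $r'(y)\to a$ in $L^2(Q)$. We have
\begin{align*}
	p(t)-P(t)=\int_t^Te^{a(s-t)}S_{s-t}\left[(r'(y)-a)p\right](s)\,ds,
\end{align*}
and hence
\begin{align*}
	\|p(t)-P(t)\|_\infty&\le C\int_t^T(s-t)^{-1/4}(T-s)^{-1/4}\|r'(y(s))-a\|\,ds\\
	&\le C\|r'(y)-a\|_{L^2(Q)}.
\end{align*}
Since $S_t$ is a contraction on $L^1$, we also have $\|p(0)-P(0)\|_{L^1}\le C\iint_Q|p||r'(y)-a|$. By (i) this is at most $C\sum_j|B_j|+O(\lambda^{-3})$, which proves (ii).

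For (iii), fix $\theta\in(0,1)$ and define
\begin{align*}
	\Omega^-&=\{(x,t)\in B_j:2(1+\theta)\ell\sqrt t<w_j-|x-x_j|\},\\
	\Omega^+&=\{(x,t)\in B_j:2(1-\theta)\ell\sqrt t<\rho(x)\}.
\end{align*}
On $B_j$ we have $\rho(x)=\left((1+1/\ell)w_j-|x-x_j|\right)_+$. Therefore $\Omega^-\subset\Omega_j\subset\Omega^+$ and
\begin{align}
	|\Omega^+\setminus\Omega^-|\le\left[(1-\theta)^{-2}(1+1/\ell)^3-(1+\theta)^{-2}\right]|\Omega_j|.
	\label{eqn:layer}
\end{align}
On $B_j\setminus\Omega^+$, (\ref{eqn:Zin}) gives $y\ge e^{\theta\ell^2}$ for large $\lambda$. This set thus contributes at most $C\ell^2e^{-\gamma\theta\ell^2}|\Omega_j|$ to the integral in (iii). On $\Omega^-$ the Gaussian upper bound for the heat kernel gives
\begin{align*}
	Z\le\exp\left\{\ell^2-(1+\theta)^2\ell^2\right\}=o(1),
\end{align*}
so $r''(y)-r''(\tilde y)=o(1)$ there. Also $p=p_*+o(1)$ on $B_j$ by (ii), so $\Omega^-$ contributes $o(|\Omega_j|)$. On $\Omega^+\setminus\Omega^-$ the integrand is bounded. The claim follows from (\ref{eqn:layer}), since $\theta$ is arbitrary.
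\end{proof}

We now show that the Hessian of $G$ is close to a diagonal form in the values at the points $x_j$. Define
\begin{align*}
	m_j:=\lambda|\Omega_j|=\frac{\lambda w_j^3}{6\ell^2},\qquad
	e_j(\phi):=\operatorname*{osc}_{I_j}\phi+w_j^2\|\phi\|_\infty.
\end{align*}

\begin{lemma} For $u$ as in (\ref{eqn:class}) there are numbers $\nu_j$, with $|\nu_j|\le Cm_j$, such that
\begin{multline*}
	\Big|\lambda D^2G(u)(\phi,\psi)-\sum_j\nu_j\phi(x_j)\psi(x_j)\Big|\\
	\le C\sum_jm_j\big(|\phi(x_j)|e_j(\psi)+e_j(\phi)|\psi(x_j)|+e_j(\phi)e_j(\psi)\big)
\end{multline*}
for all $\phi,\psi\in V$. If $e_j(\tilde u)=o(1)$, then $\nu_j=m_j\left[p_*r''(\tilde u(x_j))+o(1)\right]$.
\label{lem:diag}
\end{lemma}

\begin{proof} Set $\nu_j=\lambda\iint_{B_j}p\,r''(y)$. Lemma \ref{lem:off}(iii) gives $\lambda\iint_{B_j}|p\,r''(y)|\le Cm_j$.

The function $S_t\phi$ is the convolution of a Gaussian with the odd periodic extension of $\phi$. For $(x,t)\in B_j$, the Gaussian centered at $x$ has mass at most $e^{-(\ell-2)^2/4}\le w_j^2$ outside $I_j$. Combining this with (\ref{eqn:basic}), we find that
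\begin{align*}
	|\eta_\phi-\phi(x_j)|\le Ce_j(\phi),\qquad |\tilde y-\tilde u(x_j)|\le Ce_j(\tilde u)+Cw_j^2
\end{align*}
on $B_j$. The first inequality gives the required estimate for the part of the integral (\ref{eqn:var}) over the boxes. By Lemma \ref{lem:off}(i), the remaining part of $\lambda D^2G$ is $O(\lambda^{-7})\|\phi\|_\infty\|\psi\|_\infty$, which is absorbed by any one of the terms $m_je_j(\phi)e_j(\psi)$. The second inequality and Lemma \ref{lem:off}(iii) give the formula for $\nu_j$.
\end{proof}

\section{The upper bounds and the index theorem}
We first prove the upper bounds in Theorems \ref{thm:index} and \ref{thm:local}. The argument is a reduction to finitely many modes, of the kind used in \cite{A79}.

Suppose the innovation is at most $d$, where $d\ge2$. Then $\Sigma_d$ lies in the ball $\mathcal B$ of radius $\sigma d$ about $u_0$. On $\mathcal B$ we have $|G-z|\le Cd$, because $G$ is Lipschitz. Since
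\begin{align*}
	D^2J(u)(v,v)=\sigma^{-2}\|v\|_V^2+\left(DG(u)v\right)^2+(G(u)-z)D^2G(u)(v,v),
\end{align*}
Proposition \ref{prop:hess} shows that $D^2J$ has norm at most $Cd$ on $\mathcal B$. Let $V_n$ be the span of the first $n$ sine modes. For $v\perp V_n$ we have $\|v\|_{-1}^2\le(n\pi)^{-4}\|v\|_V^2$. We can therefore choose $n\le Cd^{1/4}$ so that
\begin{align}
	D^2J(u)(v,v)\ge\frac{1}{2\sigma^2}\|v\|_V^2,\qquad u\in\mathcal B,\quad v\perp V_n.
	\label{eqn:high}
\end{align}
This proves $\mathcal I(d)\le Cd^{1/4}$.

Now let $u\ne u'$ belong to a separated set in $\Sigma_d$. Write $u-u'=v_1+v_2$, with $v_1\in V_n$ and $v_2\perp V_n$, and let $\mathcal H$ be the average of $D^2J$ over the segment from $u$ to $u'$. Both endpoints are critical, so $\mathcal H(v_1+v_2,v_2)=0$. Then (\ref{eqn:high}) yields $\|v_2\|_V\le Cd\|v_1\|_V$. On the other hand $J\le J(u)+Cd\|u-u'\|_V^2$ along the segment, so separation forces $\|u-u'\|_V\ge cd^{-1/2}$. Hence $\|v_1\|_V\ge cd^{-3/2}$.

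The projections of the separated set to $V_n$ thus lie in a ball of radius $\sigma d$, and are at least $cd^{-3/2}$ apart. Comparing volumes gives $\mathcal L(d)\le(Cd^{5/2})^n$, which is the upper bound in Theorem \ref{thm:local}.

It remains to prove the lower bound in Theorem \ref{thm:index}. Choose $y_*$ with $r''(y_*)\neq0$, and apply Lemma \ref{lem:off}(ii) once, with a single pocket at $x_*$ and $\tilde u(x_*)=y_*$. This gives an initial value $b\in V$, fixed for the rest of the section, for which $\omega:=p\,r''(y)$ is nonzero at $(x_*,0)$. After changing the sign of $h$ if necessary, we have $\omega\le-\omega_0<0$ on an open rectangle $B=U\times(0,t_0)$.

Let $U_0$ be an open interval with closure in $U$, and consider directions $v=\Phi_x$ with $\Phi\in C_c^\infty(U_0)$. Then $\|v\|_{-1}\le\|\Phi\|$, with equality if $\Phi$ has mean zero. The following maps extend to compact operators on $L^2(U_0)$:
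\begin{enumerate}
	\item[(a)] $\Phi\mapsto\eta_v-S_tv$, with values in $C(\overline Q)$;
	\item[(b)] $\Phi\mapsto S_tv$, with values in $L^2\cap L^\infty$ of the set $\big((0,1)\times(0,\infty)\big)\setminus B$.
\end{enumerate}
Indeed, in (a) the source $r'(y)S_tv$ is bounded in $L^2(Q)$ by (\ref{eqn:heat}). The solution is then bounded in $H^1(0,T;L^2)\cap L^2(0,T;H^2)$, which embeds compactly in $C(\overline Q)$. In (b) the integral kernel is smooth and decays exponentially in $t$.

A compact operator on a Hilbert space has arbitrarily small norm on suitable subspaces of finite codimension. Splitting the integral (\ref{eqn:var}) into $B$ and $Q\setminus B$, and using (\ref{eqn:heat}), we obtain a subspace of $C_c^\infty(U_0)$, of finite codimension $n_0$, on which
\begin{align*}
	\int\Phi\,dx=0,\qquad DG(b)v=0,\qquad D^2G(b)(v,v)\le-\frac{\omega_0}{4}\|\Phi\|^2.
\end{align*}
We intersect it with the span of $n$ disjointly supported translates of a bump function scaled to width $c/n$. On this span $\|v\|_V\le Cn^2\|\Phi\|$.

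Now apply Proposition \ref{prop:E} with this $b$, with $g=0$, and with an arbitrary large $\lambda$. Then $0$ is a critical point of $E$, and (\ref{eqn:2var}) gives
\begin{align*}
	D^2E(0)(v,v)\le\left(Cn^4-\omega_0\lambda/4\right)\|\Phi\|^2
\end{align*}
on a space of dimension at least $n-n_0$. Taking $n=\lfloor c\lambda^{1/4}\rfloor$ completes the proof of Theorem \ref{thm:index}.

\section{The local non-uniqueness theorem}
We now prove the lower bound in Theorem \ref{thm:local}. The construction alternates two kinds of pockets. Those with odd index are bistable. Those with even index hold the initial value nearly fixed, so that the bistable ones can be set independently.

\subsection{The chain}
Choose $y_*$ with $p_*r''(y_*)>0$, and let
\begin{align*}
	W(s):=p_*\left[r(y_*+s)-r(y_*)-r'(y_*)s\right].
\end{align*}
Then $W'$ is bounded, $W'(0)=0$, $W''(0)>0$, and $W''$ is negative somewhere. Fix $\kappa>0$ so large that $2s+\kappa W'(s)$ is not monotone. This function tends to $\pm\infty$ as $s\to\pm\infty$, and by Sard's theorem it has a regular value $\tau$ that is attained more than once. The smallest and largest zeros $s_-<s_+$ of
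\begin{align*}
	F(s):=2s+\kappa W'(s)-\tau
\end{align*}
then satisfy $F'(s_\pm)>0$.

Choose $\beta,\delta\in(0,1)$ so that the two intervals $[s_\pm-2\delta,s_\pm+2\delta]$ are disjoint and $F'\ge2\beta$ on them. Next choose $0<\delta'\le\beta\delta/2$ so that $W''\ge W''(0)/2$ on $[-2\delta',2\delta']$. Finally choose $A$ with
\begin{align}
	\frac{AW''(0)}{2}\ge\max\left\{\frac{2\max|s_\pm|+2\delta+1}{\delta'},\ \frac4\beta+1\right\}.
	\label{eqn:A}
\end{align}
None of these constants depends on $\lambda$.

Let $\kappa_j=\kappa$ for odd $j$ and $\kappa_j=A$ for even $j$. We use the array
\begin{align*}
	\epsilon=\lambda^{-1/4}\ell^2,\qquad k=\left\lfloor\frac{1}{\epsilon\ell}\right\rfloor,\qquad
	x_j=x_*+j\epsilon,\qquad w_j=(6\kappa_j)^{1/3}\lambda^{-1/4},
\end{align*}
where $0\le j\le2k$. It satisfies
\begin{align*}
	m_j=\kappa_j/\epsilon,\qquad |I_j|\le C\epsilon/\ell.
\end{align*}
In Proposition \ref{prop:E} we take $b=\chi+\tilde b$, where $\tilde b\in V$ is fixed and equals $y_*$ near $x_*$. We define $g$ by
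\begin{align*}
	\left<g,\phi\right>_V=\frac\tau\epsilon\sum_{j\text{ odd}}\phi(x_j),
\end{align*}
so that $\|g\|_V\le|\tau|k/\epsilon\le\lambda$.

A \emph{pattern} $s$ assigns a value $s_j\in\{s_-,s_+\}$ to each odd $j$. Writing $v_j=v(x_j)$, we let
\begin{align*}
	\mathcal A_s:=\{v\in V:|v_j-s_j|\le\delta\text{ for odd }j,\ |v_j|\le\delta'\text{ for even }j\}.
\end{align*}
Let $v$ minimize $E$ over $\mathcal A_s$. We will show that $v$ is a local minimizer of $E$ on all of $V$. The estimates below are uniform over the $2^k$ patterns.

\subsection{An a priori estimate}
We call the components of $(0,1)\setminus\{x_0,\ldots,x_{2k}\}$ \emph{cells}.

\begin{lemma} The constrained minimizer satisfies
\begin{align*}
	\|v_x\|_\infty\le C/\epsilon,\qquad \max_je_j(v)=o(1),\qquad \epsilon\,\Gamma(v)=o(1).
\end{align*}
\label{lem:apriori}
\end{lemma}

\begin{proof} We apply Lemma \ref{lem:diag} through the identities
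\begin{align}
\begin{aligned}
	N(v)&=\int_0^1(1-t)D^2G(b+tv)(v,v)\,dt,\\
	DN(v)\phi&=\int_0^1D^2G(b+tv)(v,\phi)\,dt.
\end{aligned}
	\label{eqn:taylor}
\end{align}
Let $\bar v\in\mathcal A_s$ be linear on each cell, with values $s_j$ at the odd nodes and $0$ at the even nodes. Each term of $E(\bar v)$ is $O(k/\epsilon)$, so $E(v)\le Ck/\epsilon$. Since $G$ is Lipschitz we also have $E(v)\ge\frac12\|v\|_V^2-C\lambda\|v\|_V$. It follows that $\|v\|_V\le C\lambda$, so the segment from $b$ to $b+v$ lies in the class (\ref{eqn:class}).

Set $X=1+\max_je_j(v)$. The values $v_j$ are bounded, so $|\left<g,v\right>_V|\le Ck/\epsilon$, and Lemma \ref{lem:diag} gives $\lambda|N(v)|\le CkX^2/\epsilon$. From (\ref{eqn:E}) we then get
\begin{align}
	|\Gamma(v)|\le CX\sqrt{k/\epsilon}\le\frac{CX}{\epsilon\sqrt\ell}.
	\label{eqn:Gamma}
\end{align}
Let $\phi$ be smooth and compactly supported in one cell, with $|\phi|\le1$. It vanishes at every node, so $DE(v)\phi=0$ and $\left<g,\phi\right>_V=0$. Its support meets at most two of the $I_j$, so $\sum_je_j(\phi)\le C$. Lemma \ref{lem:diag} and (\ref{eqn:Gamma}) now give
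\begin{align*}
	|\left<v,\phi\right>_V|\le\lambda|DN(v)\phi|+C|\Gamma(v)|\le CX/\epsilon.
\end{align*}
Thus $v_x$ has total variation at most $CX/\epsilon$ on each cell. Its mean over each cell is $O(1/\epsilon)$, so $\|v\|_\infty\le\|v_x\|_\infty\le CX/\epsilon$. Consequently
\begin{align*}
	X-1\le\max_j\left(|I_j|+w_j^2\right)\|v_x\|_\infty\le CX/\ell.
\end{align*}
Hence $X=1+O(1/\ell)$, and all three claims follow.
\end{proof}

\subsection{The constraints are inactive}
Let $\phi_j\in V$ be linear on each cell, equal to $1$ at $x_j$ and equal to $0$ at the other nodes. Then $\sum_ie_i(\phi_j)=o(1)$. By Lemma \ref{lem:apriori}, the last statement of Lemma \ref{lem:diag} applies at every point $b+tv$ with $0\le t\le1$, and gives $\epsilon\nu_j=\kappa_jW''(tv_j)+o(1)$. Using (\ref{eqn:taylor}) and $\epsilon\,\Gamma(v)=o(1)$, we arrive at
\begin{align*}
	\epsilon DE(v)\phi_j=
	\begin{cases}
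		F(v_j)-v_{j-1}-v_{j+1}+o(1), & j\text{ odd},\\
		2v_j+AW'(v_j)-v_{j-1}-v_{j+1}+o(1), & j\text{ even}.
	\end{cases}
\end{align*}
Here we set $v_{-1}=v_0$ and $v_{2k+1}=v_{2k}$, which is correct because the two outer cells have length of order one.

If $j$ is odd and $v_j=s_j+\delta$, the right-hand side is at least $2\beta\delta-2\delta'+o(1)>0$. If $j$ is even and $v_j=\delta'$, it is at least $1+o(1)$ by (\ref{eqn:A}). In either case, subtracting a small multiple of $\phi_j$ would decrease $E$ within $\mathcal A_s$, which is impossible. The lower endpoints are excluded in the same way. Thus $v$ lies in the interior of $\mathcal A_s$, and is a local minimizer of $E$ on $V$.

\subsection{The barriers}
Define a norm on $V$ by
\begin{align*}
	\|\phi\|_\epsilon^2:=\epsilon\|\phi\|_V^2+\sum_j\phi(x_j)^2.
\end{align*}
The $I_j$ are disjoint, so the Cauchy--Schwarz inequality gives
\begin{align}
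	\sum_je_j(\phi)^2\le C\left(\frac\epsilon\ell+\frac k\lambda\right)\|\phi\|_V^2\le\frac C\ell\|\phi\|_\epsilon^2.
	\label{eqn:esum}
\end{align}
Suppose $\|v'-v\|_\epsilon\le\delta'$. Then $|v_j'-v_j|\le\delta'$, $e_j(v')=o(1)$ and $\Gamma(v')=o(\lambda)$. From (\ref{eqn:2var}), (\ref{eqn:esum}) and Lemma \ref{lem:diag} we obtain
\begin{align}
	\epsilon D^2E(v')(\phi,\phi)\ge\epsilon\|\phi\|_V^2+\sum_j\kappa_jW''(v_j')\phi(x_j)^2-o(1)\|\phi\|_\epsilon^2.
	\label{eqn:chain}
\end{align}
The coefficient $\kappa_jW''(v_j')$ is at least $2\beta-2$ for odd $j$, and at least $4/\beta+1$ for even $j$. We also have
\begin{align*}
	\epsilon\|\phi\|_V^2\ge\sum_{j=0}^{2k-1}\left(\phi(x_{j+1})-\phi(x_j)\right)^2
	\ge(2-\beta)\sum_{j\text{ odd}}\phi(x_j)^2-\frac4\beta\sum_{j\text{ even}}\phi(x_j)^2.
\end{align*}
Applying this to the fraction $1-\beta/4$ of the first term in (\ref{eqn:chain}), we conclude that
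\begin{align*}
	\epsilon D^2E(v')(\phi,\phi)\ge\frac\beta5\|\phi\|_\epsilon^2
\end{align*}
for large $\lambda$. Thus $v$ is nondegenerate, and $E\ge E(v)+\beta\delta'^2/(10\epsilon)$ on the sphere $\|v'-v\|_\epsilon=\delta'$.

The minimizers for two different patterns differ by more than $2\delta$ at some node. Any path between them must therefore cross the sphere around each of them. We have found $2^k$ local minimizers, with $k=\lfloor\lambda^{1/4}\ell^{-3}\rfloor$, separated by barriers of height at least $c/\epsilon=c\lambda^{1/4}\ell^{-2}$. They all satisfy $\|v\|_V\le C/\epsilon\le\lambda$, so Proposition \ref{prop:E} completes the proof of Theorem \ref{thm:local}.

\section{The global non-uniqueness theorems}
Two minima can be brought to the same level by varying one parameter, as in \cite{P20}. To do this for many minima at once, we sort the global minimizers into finitely many types and let $(u_0,z)$ range over a cube or a simplex. We then use one of two classical covering theorems.
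\begin{enumerate}
	\item[(L)] (Lebesgue; see Chapter IV of \cite{HW41}.) If a $k$-dimensional cube is covered by finitely many closed sets, none of which meets two opposite faces, then some point belongs to at least $k+1$ of the sets.
	\item[(K)] (Knaster, Kuratowski and Mazurkiewicz \cite{KKM29}.) Let $\mathcal C_1,\ldots,\mathcal C_k$ be closed subsets of the simplex $\{\alpha\in[0,1]^k:\sum_j\alpha_j=1\}$. If each $\alpha$ in the simplex belongs to some $\mathcal C_j$ with $\alpha_j>0$, then the $k$ sets have a common point.
\end{enumerate}

\subsection{Reaction-diffusion equations}
To prove Theorem \ref{thm:global}, choose $y_*$ and the sign of $h$ so that $p_*r''(y_*)<0$. Define $\kappa>0$ by $\kappa p_*r''(y_*)=-3$. We now use the array
\begin{align*}
	\epsilon=\lambda^{-1/7}\ell^2,\qquad k=\left\lfloor\frac1{\epsilon\ell}\right\rfloor,\qquad
	x_j=x_*+j\epsilon,\qquad w_j=w=(6\kappa)^{1/3}\lambda^{-2/7},
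\end{align*}
where $1\le j\le k$. It satisfies $m_j=\kappa/\epsilon$. Set
\begin{align*}
	R=\lambda^{2/7},\qquad L=\lambda kw^3\le CR\ell^{-3}.
\end{align*}
Let $\vartheta_j\in V$ be disjointly supported functions with $0\le\vartheta_j\le1$ and $\vartheta_j=1$ on $I_j$. For $\alpha\in[-R,R]^k$, let $E_\alpha$ be the functional (\ref{eqn:E}) with $g=0$ and
\begin{align*}
	b=\chi+\sum_j(y_*+\alpha_j)\vartheta_j.
\end{align*}

\begin{lemma} For large $\lambda$, every global minimizer $v$ of every $E_\alpha$ satisfies $\|v\|_\infty<R$, and $\alpha_j+v(x_j)\neq0$ for all $j$.
\label{lem:wall}
\end{lemma}

\begin{proof} Since $E_\alpha(v)\le E_\alpha(0)=0$ and $G$ is Lipschitz, we have $\|v\|_V\le C\lambda$. Hence Lemma \ref{lem:off}(ii) applies along the segment from $b$ to $b+v$, and gives
\begin{align*}
	\lambda|N(v)|\le CL\|v\|_\infty,\qquad \lambda|DN(v)\phi|\le CL\|\phi\|_\infty.
\end{align*}
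The first inequality and $E_\alpha(v)\le0$ imply $\|v\|_V\le CL$, and hence $|\Gamma(v)|\le CL$. The second and $DE_\alpha(v)=0$ then show that $v_x$ has total variation at most $CL$. As $v_x$ has mean zero,
\begin{align*}
	\|v\|_\infty\le\|v_x\|_\infty\le CL<R.
\end{align*}
It follows that $\tilde u=b+v-\chi$ satisfies $e_j(\tilde u)\le C(\ell wL+w^2R)=o(1)$.

Suppose $\alpha_j+v(x_j)=0$, so that $\tilde u(x_j)=y_*$. Let $\phi(x)=(1-|x-x_j|/\epsilon)_+$. Then $\epsilon\|\phi\|_V^2=2$, $\sum_ie_i(\phi)=o(1)$ and $DG(b+v)\phi=O(\epsilon)$. By (\ref{eqn:2var}) and Lemma \ref{lem:diag},
\begin{align*}
	\epsilon D^2E_\alpha(v)(\phi,\phi)=2+\kappa p_*r''(y_*)+o(1)=-1+o(1),
\end{align*}
which is impossible at a minimizer.
\end{proof}

For $s\in\{-1,1\}^k$, let $\mathcal C_s$ be the set of $\alpha$ for which $E_\alpha$ has a global minimizer $v$ with
\begin{align*}
	s_j\left(\alpha_j+v(x_j)\right)\ge0\qquad\text{for all }j.
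\end{align*}
These sets cover the cube. To see that they are closed, let $\alpha^n\to\alpha$, with corresponding minimizers $v^n$. A subsequence converges to some $v$, weakly in $V$ and uniformly. For any $v'\in V$ we have
\begin{align*}
	E_\alpha(v)\le\liminf E_{\alpha^n}(v^n)\le\lim E_{\alpha^n}(v')=E_\alpha(v'),
\end{align*}
and the sign conditions pass to the limit.

Since $\|v\|_\infty<R$, the set $\mathcal C_s$ misses the face $\alpha_j=-s_jR$ for each $j$. By (L), some $\alpha$ lies in $k+1$ of the sets. Lemma \ref{lem:wall} shows that a minimizer determines $s$ uniquely, so this $E_\alpha$ has at least $k+1\ge\lambda^{1/7}\ell^{-3}$ global minimizers. Theorem \ref{thm:global} now follows from Proposition \ref{prop:E}.

\subsection{Burgers' equation}
We finally prove Theorem \ref{thm:burgers}. Let $\mathcal K(x,\xi)$ be the Neumann heat kernel of $[0,1]$ at time $T$, which is smooth and positive. For a probability measure $\mu$ on $[0,1]$, let $\mathcal K\mu=\int\mathcal K(\cdot,\xi)\,d\mu(\xi)$ and define
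\begin{align*}
	\Psi(\mu):=-2\left<h,(\log\mathcal K\mu)_x\right>,\qquad
	\psi_\mu(\xi):=-2\left<h,\left(\frac{\mathcal K(\cdot,\xi)}{\mathcal K\mu}\right)_x\right>.
\end{align*}
Both $\Psi(\mu)$ and $\psi_\mu\in C^1[0,1]$ depend continuously on $\mu$ in the weak topology, and $\int\psi_\mu\,d\mu=0$.

Let $\mu_u$ be the probability measure with density proportional to $\exp\left(-\frac12\int_0^xu\right)$. The Cole--Hopf transformation gives $y(T)=-2(\log\mathcal K\mu_u)_x$, and so
\begin{align}
	G(u)=\Psi(\mu_u),\qquad DG(u)\Phi_x=-\frac12\int\psi_{\mu_u}\Phi\,d\mu_u
	\label{eqn:CH}
\end{align}
for $\Phi\in C_c^\infty(0,1)$. In particular $G$ is bounded, and is continuous under uniform convergence of $u$. Thus $J$ has a global minimizer for every $(u_0,z)$.

By Jacobi's product formula, the theta function $\mathcal K(x,0)$ has negative derivative on $(0,1)$. Since $\mathcal K(x,1)=\mathcal K(1-x,0)$ and $h\ge0$, we have $\Psi(\delta_0)>0>\Psi(\delta_1)$, where $\delta_\xi$ is the point mass at $\xi$. Therefore
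\begin{align*}
	\frac{d}{d\xi}\Psi(\delta_\xi)=\psi_{\delta_\xi}'(\xi)
\end{align*}
is nonzero at some interior point. By continuity there is an interval $U\subset(0,1)$ such that $\psi_\mu$ is strictly monotone on $U$ whenever $\mu$ is supported in $U$.

Fix distinct points $\xi_1,\ldots,\xi_k\in U$, with disjoint open neighborhoods $U_1,\ldots,U_k$. For large $|z|$, let $f_j$ be a smooth probability density supported within distance $1/|z|$ of $\xi_j$. For $\alpha$ in the simplex we define
\begin{align*}
	f_\alpha:=e^{-|z|}+\sum_j\alpha_jf_j,\qquad u_0:=-2(\log f_\alpha)_x\in C_c^\infty(0,1),
\end{align*}
so that $\mu_{u_0}$ has density proportional to $f_\alpha$.

Let $u$ be a global minimizer of the resulting $J$. Since $G$ is bounded, the inequality $J(u)\le J(u_0)$ gives $\|u-u_0\|_V\le C|z|^{1/2}$. This has two consequences, both uniform in $\alpha$ as $|z|\to\infty$. First, the density of $\mu_u$ is at most $e^{C|z|^{1/2}}f_\alpha$. Hence $\mu_u$ has mass $o(1)$ outside the supports of those $f_j$ with $\alpha_j>0$. Second, the Euler--Lagrange equation gives
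\begin{align*}
	\|\nabla G(u)\|_V=\frac{\|u-u_0\|_V}{\sigma^2|G(u)-z|}=o(1).
\end{align*}
Let $\mu$ be any weak limit of such measures $\mu_u$ as $|z|\to\infty$. By the first property $\mu$ is supported in $\{\xi_1,\ldots,\xi_k\}$. By the second and (\ref{eqn:CH}), $\psi_\mu$ vanishes on the support of $\mu$. As $\psi_\mu$ is strictly monotone on $U$, the measure $\mu$ is a single point mass.

By compactness, there is therefore a $z_k$ such that the following holds for $|z|\ge z_k$ and all $\alpha$: every global minimizer $u$ has $\mu_u(U_j)\ge2/3$ for exactly one $j$, and $\alpha_j>0$ for this $j$. Fix such a $z$, and let $\mathcal C_j$ be the set of $\alpha$ for which some global minimizer has $\mu_u(U_j)\ge2/3$. Since $u_0\in V$ depends continuously on $\alpha$, these sets are closed by the argument of the previous subsection. By (K) they have a common point. For this $\alpha$ the cost functional has $k$ distinct global minimizers, which proves Theorem \ref{thm:burgers}.

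\end{document}
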